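# Kernel smoothing on manifolds: a short proof of the finite sample bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sample from a compact submanifold without boundary, Bae and Polonik (2026) proved finite sample sup-norm bounds for Gaussian kernel smoothing, its gradient and its Hessian. We give a short proof that treats derivatives of all orders at once. The bias bound comes from a symmetry in the bandwidth, and the stochastic bound from a Fourier identity and the scalar Bernstein inequality. Their Berry–Esseen bounds are recovered from the same estimates.

## 1 Introduction

High-dimensional data are often modelled as a sample from an unknown manifold of low dimension. Kernel smoothing suits this model because it needs only distances in the ambient space, while its accuracy is governed by the dimension of the manifold.

The main result of Bae and Polonik (2026), cited below as [BP], makes this precise in the uniform norm for the normalized and unnormalized Gaussian smoothers and their first two derivatives. It is stated there in four parts, Theorems 3.5, 3.6, 5.1 and 5.2, and proved one order at a time. For the bias, the differentiated kernel is expanded, and for the Hessian four curvature terms must be computed and cancelled through the Gauss equation. For the stochastic part, an inequality for VC type classes, which rests on chaining and Talagrand's inequality, is applied to separate classes for each order and each normalization.

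We prove the result for every order from two observations.

1. In a fixed chart, the population smoother is a jointly differentiable function of the point and the bandwidth $\varepsilon$, and it is *even* in $\varepsilon$. Each spatial derivative is then also even in $\varepsilon$, so its bias is $O(\varepsilon^2)$. No curvature term has to be computed for this.
2. On a ball of radius $\varepsilon$, the smoother and all its derivatives are bounded by *one* quantity, a mean square of scalar sample averages. Bernstein's inequality controls this quantity, so no empirical process theory is needed.

The argument also gives a smaller second term in the stochastic bounds, under weaker assumptions on the function being smoothed.

Uniform consistency of density estimators on manifolds was studied by Henry and Rodriguez (2009) and Wu and Wu (2022), and that of graph Laplacians by Giné and Koltchinskii (2006). Derivatives of density estimators are treated by Zhang and Chen (2021) on spheres and by Kim et al. (2019) in the ambient space. The latter, like [BP], follow the empirical process method of Giné and Guillou (2002). The familiar elementary substitute, a union bound over a very fine grid, produces $\log n$ where [BP] have $\log(1/\varepsilon)$. Expansions of the undifferentiated bias appear in Coifman and Lafon (2006) and Hein et al. (2007), and to all orders in Liou and Lu (2025).

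Both observations have precedents. The first is a form of Laplace's method with parameters (compare Hörmander, 1983, Section 7.7). Lei et al. (2026) also apply Taylor's formula in the bandwidth to a rescaled integrand, and obtain expansions with $L^2$ remainders. The second is a localized version of the Fourier argument of Parzen (1962), which in its global form loses a power of $\varepsilon$. We localize by factoring the Gaussian about the centre of a cell, much as in the fast Gauss transform (Greengard and Strain, 1991). From [BP] we take the use of shift invariance for the normalized smoother and the outline of the Berry–Esseen argument.

Section 2 fixes notation. Section 3 states the uniform bounds, Section 4 the Berry–Esseen bounds, and Section 5 comments on their scope. All proofs are in the appendix, and none relies on a result of [BP].

## 2 Preliminaries

Let $\mathbb M\subset\mathbb R^D$ be a smooth compact $d$-dimensional submanifold without boundary. We write $\nabla_{\mathbb M}^k$ for the $k$th covariant derivative, so that $k=0,1,2$ give the function, its gradient and its Hessian. The Laplace–Beltrami operator is $\Delta_{\mathbb M}=-\operatorname{div}\nabla_{\mathbb M}$, and $\mathrm{Ric}$ and $\mathrm{II}$ are the Ricci tensor and the second fundamental form. Euclidean norms are written $|\cdot|$. For a map $F$ between Euclidean spaces, $\|\partial^jF\|$ is the operator norm of its $j$th derivative.

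We use the standard uniform normal charts. There is $r\in(0,1]$ such that, for every $p\in\mathbb M$, the map $\phi=\mathrm{Exp}_p$ from $B=\{y\in\mathbb R^d:|y|<r\}$ to $\mathbb R^D$ parametrizes the geodesic ball of radius $r$ about $p$. Its derivatives of each order are bounded uniformly in $p$, and
$$
\partial\phi(0)\text{ is an isometry},\qquad \|\partial\phi(y)-\partial\phi(0)\|\le \tfrac12\quad(y\in B). \tag{1}
$$
Hence the volume density $J=\det(\partial\phi^\top\partial\phi)^{1/2}$ lies in $[2^{-d},2^d]$ and has bounded derivatives. Also, covariant and coordinate derivatives up to any given order bound each other. The norms of $C^k(\mathbb M)$ and $C^{2,\alpha}(\mathbb M)$ may therefore be computed in these charts.

These facts follow from compactness. Quantitatively, bounds on the curvature tensor and its covariant derivatives bound the derivatives of the metric in normal coordinates (Eichhorn, 1991). The Gauss and Weingarten formulas then bound the derivatives of $\phi$ in terms of those of $\mathrm{II}$, independently of $D$.

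Finally, since $\mathbb M$ is compact and embedded,
$$
\kappa=\inf\{|u-x|:\ u,x\in\mathbb M,\ \operatorname{dist}_{\mathbb M}(u,x)\ge r/2\}>0 .
$$

## 3 Uniform consistency of kernel smoothing and its derivatives

The following assumptions are those of [BP] and are in force throughout.

**Assumption 3.1.** $\mathbb M$ is as in Section 2 and carries the metric induced by $\mathbb R^D$.

**Assumption 3.2.** The observations $X_1,\dots,X_n$ are independent with common law $\mathbb P=\rho\,\mathrm{vol}_{\mathbb M}$, where $\rho$ is smooth and $\rho_{\min}=\min\rho>0$.

**Assumption 3.3.** The kernel is $K_\varepsilon(t)=(2\pi\varepsilon^2)^{-d/2}e^{-t^2/(2\varepsilon^2)}$. We put $K=K_1$.

For bounded measurable $f:\mathbb M\to\mathbb R$ and $x\in\mathbb R^D$, define
$$
\mathbf T_{n,\varepsilon}[f](x)=\frac1n\sum_{i=1}^nK_\varepsilon(|X_i-x|)f(X_i),\qquad \mathbf T_\varepsilon[f](x)=\mathbb E\,\mathbf T_{n,\varepsilon}[f](x).
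$$
The normalized smoothers are $\overline{\mathbf T}_{n,\varepsilon}[f]=\mathbf T_{n,\varepsilon}[f]/\mathbf T_{n,\varepsilon}[1]$ and $\overline{\mathbf T}_\varepsilon[f]=\mathbf T_\varepsilon[f]/\mathbf T_\varepsilon[1]$.

**Definition 3.4.** An *$\mathbb M$-dependent* constant is one determined by $d$ and by bounds on the following: the volume, the diameter, the injectivity radius, the curvature tensor and $\mathrm{II}$ with their covariant derivatives, and $\kappa$.

The list in [BP] omits $\kappa$, but their proofs use it when they discard the part of $\mathbb M$ outside a chart, and it cannot be avoided. Consider the closed curves $(\sin t,\sin 2t,\eta\cos t)$ with uniform $\rho$ and $f=\cos t$. All the other quantities stay controlled as $\eta\to0$. Take $\eta=\varepsilon^2\to0$, and let $x$ be the point $t=0$. The branches through $t=0$ and $t=\pi$ contribute equally in the limit, so $\mathbf T_\varepsilon[f](x)$ and $\overline{\mathbf T}_\varepsilon[f](x)$ tend to $0$, although $f(x)=1$. For the same reason, the asymptotic variance of $\overline{\mathbf T}_{n,\varepsilon}[f](x)$ has order $1/(n\varepsilon)$, with no gain from normalization.

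In this section $\varepsilon_0=\min(r,e^{-2})$, and constants may depend on the order $k$.

### 3.1 Controlling the bias

Put $\Delta_{\mathbb M,2}f=-\rho^{-2}\operatorname{div}(\rho^2\nabla_{\mathbb M}f)$ and
$$
c(x)=\int_{\mathbb R^d}K(|z|)\Big(\tfrac13\mathrm{Ric}_x(z,z)-\tfrac1{12}|\mathrm{II}_x(z,z)|^2\Big)dz .
$$

**Theorem 3.5.** *Let $0<\varepsilon<\varepsilon_0$.*

*(a) If $k\ge0$ and $f\in C^{k+2}(\mathbb M)$, then*
$$
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\mathbf T_\varepsilon[f]-\rho f)\big\|\le C_0\varepsilon^2,\qquad
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\overline{\mathbf T}_\varepsilon[f]-f)\big\|\le C_0\varepsilon^2 .
$$

*(b) If $f\in C^{2,\alpha}(\mathbb M)$ with $0<\alpha\le1$, then*
$$
\sup_{\mathbb M}\Big|\mathbf T_\varepsilon[f]-\rho f+\frac{\varepsilon^2}2\big(c\rho f+\Delta_{\mathbb M}(\rho f)\big)\Big|\le C_0\varepsilon^{2+\alpha},\qquad
\sup_{\mathbb M}\Big|\overline{\mathbf T}_\varepsilon[f]-f+\frac{\varepsilon^2}2\Delta_{\mathbb M,2}f\Big|\le C_0\varepsilon^{2+\alpha}.
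$$
*For $f\in C^2(\mathbb M)$, both suprema are $o(\varepsilon^2)$.*

*Besides being $\mathbb M$-dependent, $C_0$ depends on the norms of $f$ and $\rho$ in the stated space and, for the normalized smoother, on $\rho_{\min}$.*

Part (a) contains Theorems 5.1(a) and 5.2(a) of [BP]. Part (b) is their Theorem 3.5.

### 3.2 Controlling the stochastic part

**Theorem 3.6.** *Let $k\ge0$, $0<\varepsilon<\varepsilon_0$, $0<\delta<1$ and $L=\log(1/(\varepsilon\wedge\delta))$.*

*(a) If $f$ is bounded and measurable, then with probability at least $1-\delta$,*
$$
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\mathbf T_{n,\varepsilon}[f]-\mathbf T_\varepsilon[f])\big\|\le C_0\bigg(\sqrt{\frac{L}{n\varepsilon^{d+2k}}}+\frac{L}{n\varepsilon^{d+k}}\bigg).
$$
*Here $C_0$ is $\mathbb M$-dependent, does not involve $\kappa$, and depends on $\|f\|_\infty$ and $\|\rho\|_\infty$.*

*(b) If $f\in C^1(\mathbb M)$ and $n\varepsilon^d\ge C_0^*L$, then with probability at least $1-\delta$,*
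$$
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\overline{\mathbf T}_{n,\varepsilon}[f]-\overline{\mathbf T}_\varepsilon[f])\big\|\le C_0\sqrt{\frac{L}{n\varepsilon^{d+2(k-1)}}}.
$$
*Here $C_0$ and $C_0^*$ are $\mathbb M$-dependent and depend on $\|f\|_{C^1}$, $\|\rho\|_\infty$ and $\rho_{\min}$.*

This contains Theorems 3.6, 5.1(b) and 5.2(b) of [BP], where $k\le2$ and both bounds have the second term $L/(n\varepsilon^{d+2k})$.

Their bandwidth condition for (b) is $n\varepsilon^d>C(\log n\vee\log(1/\delta))$ with $C$ large. For $n\ge2$ it forces $n\varepsilon^d\ge1$, hence $\log(1/\varepsilon)\le\log n$, and so it implies ours. For $n=1$ their bound is immediate from Theorem 3.5(a), because $\overline{\mathbf T}_{1,\varepsilon}[f]$ is the constant $f(X_1)$ and they assume $f\in C^{k+2}(\mathbb M)$.

### 3.3 Uniform consistency

The triangle inequality now gives the total error.

**Corollary 3.7.** *Let $k\ge0$, $f\in C^{k+2}(\mathbb M)$ and $\varepsilon<\varepsilon_0$. With probability at least $1-\delta$,*
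$$
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\mathbf T_{n,\varepsilon}[f]-\rho f)\big\|\le C_0\bigg(\varepsilon^2+\sqrt{\frac{L}{n\varepsilon^{d+2k}}}+\frac{L}{n\varepsilon^{d+k}}\bigg).
$$
*If $n\varepsilon^d\ge C_0^*L$, then with probability at least $1-\delta$,*
$$
\sup_{\mathbb M}\big\|\nabla^k_{\mathbb M}(\overline{\mathbf T}_{n,\varepsilon}[f]-f)\big\|\le C_0\bigg(\varepsilon^2+\sqrt{\frac{L}{n\varepsilon^{d+2(k-1)}}}\bigg).
$$

## 4 Asymptotic normality and Berry–Esseen bounds

The same estimates allow Theorems 4.1, 4.3 and 4.4 of [BP] to be proved together. For a random vector $Z\in\mathbb R^m$, let $\mathsf d(Z,\mathcal N_\Sigma)$ be the supremum of $|\Pr(Z\in A)-\Pr(\mathcal N_\Sigma\in A)|$ over convex Borel sets $A$, where $\mathcal N_\Sigma$ is centred normal with covariance $\Sigma$.

Fix distinct points $x_1,\dots,x_m\in\mathbb M$. We distinguish three cases, in each of which $v_j$ is evaluated at $x_j$.

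- Case $s=0$: $f\in C^2(\mathbb M)$ and $v_j=\rho f^2$.
- Case $s=1$: $f\in C^2(\mathbb M)$ and $v_j=\|\nabla_{\mathbb M}f\|^2/(2\rho)$.
- Case $s=2$: $f\in C^3(\mathbb M)$, every $x_j$ is a critical point of $f$, and $v_j=\big(2\|\nabla^2_{\mathbb M}f\|_{\mathrm F}^2+(\Delta_{\mathbb M}f)^2\big)/(16\rho)$.

Put $\Sigma=(4\pi)^{-d/2}\operatorname{diag}(v_j)$ and
$$
Z_j=\begin{cases}\sqrt{n\varepsilon^{d}}\,(\mathbf T_{n,\varepsilon}[f]-\mathbf T_\varepsilon[f])(x_j),& s=0,\\[2pt]
\sqrt{n\varepsilon^{d-2s}}\,(\overline{\mathbf T}_{n,\varepsilon}[f]-\overline{\mathbf T}_\varepsilon[f])(x_j),& s=1,2.\end{cases}
$$

**Theorem 4.1.** *Suppose that every $v_j$ is positive. There are $\varepsilon_1,C_0,C_1>0$ such that, for $\varepsilon<\varepsilon_1$,*
$$
\mathsf d(Z,\mathcal N_\Sigma)\le
\begin{cases}
C_0\big((n\varepsilon^d)^{-1/2}+\varepsilon^{2\wedge d}\big),& s=0,\\[2pt]
C_0\big((n\varepsilon^d)^{-1/2}\log(n\varepsilon^d)+\varepsilon\big),& s=1,2\ \text{ and }\ n\varepsilon^d>C_1.
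\end{cases}
$$
*Centring at $\rho f$ (for $s=0$) or at $f$ (for $s=1,2$) adds $C_0\sqrt{n\varepsilon^{d+4-2s}}$ to the bound. The constants are $\mathbb M$-dependent. They also depend on $m$, the $v_j$, the distances $|x_i-x_j|$, the norms of $f$ and $\rho$ in the stated space and, for $s\ge1$, on $\rho_{\min}$.*

The dependence on $|x_i-x_j|$ is implicit in [BP]. It is necessary, since $Z_i-Z_j\to0$ as $x_i\to x_j$.

## 5 Discussion

Taking $f\equiv1$ gives bounds for the kernel density estimator and all its derivatives. We have not revisited the applications in [BP] to graph Laplacians, regression and heat kernel signatures.

The two main arguments use different parts of the assumptions. The bias argument needs a manifold without boundary, since it reflects the variable of integration. The stochastic argument relies on the kernel being Gaussian, but its concentration step uses only a covering number and a volume bound.

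## References

- Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.
- Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 411–420.
- Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Coifman, R. R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 5–30.
- Eichhorn, J. (1991). The boundedness of connection coefficients and their derivatives. *Math. Nachr.* 152, 145–158.
- Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 907–921.
- Giné, E. and Koltchinskii, V. (2006). Empirical graph Laplacian approximation of Laplace–Beltrami operators: large sample results. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51.
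- Gray, A. (1974). The volume of a small geodesic ball of a Riemannian manifold. *Michigan Math. J.* 20, 329–344.
- Greengard, L. and Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Statist. Comput.* 12, 79–94.
- Hein, M., Audibert, J.-Y. and von Luxburg, U. (2007). Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.* 8, 1325–1368.
- Henry, G. and Rodriguez, D. (2009). Kernel density estimation on Riemannian manifolds: asymptotic results. *J. Math. Imaging Vision* 34, 235–239.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Kim, J., Shin, J., Rinaldo, A. and Wasserman, L. (2019). Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *Proc. ICML*, 3398–3407.
- Lei, G., Shi, L. and Yuan, X. (2026). High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022.
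- Liou, J.-M. and Lu, C.-C. (2025). Asymptotic expansion of the Gaussian integral operators on Riemannian submanifolds of $\mathbb R^n$. arXiv:2506.13238.
- Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.
- Wu, H.-T. and Wu, N. (2022). Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. *Inf. Inference* 11, 781–799.
- Zhang, Y. and Chen, Y.-C. (2021). Kernel smoothing, mean shift, and their learning theory with directional data. *J. Mach. Learn. Res.* 22(154), 1–92.

## Appendix A. Proofs

The letter $C$ and the symbol $O(\cdot)$ denote constants with the dependence allowed in the statement being proved.

### A.1 Auxiliary results

In a normal chart, for $y,y+v\in B$, convexity of $B$ and (1) give
$$
\phi(y+v)-\phi(y)=A(y,v)v,\qquad A(y,v)=\int_0^1\partial\phi(y+tv)\,dt,\qquad |A(y,v)z|\ge\tfrac12|z|\quad(z\in\mathbb R^d). \tag{2}
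$$
For $p\in\mathbb M$, put $G_p(u)=\varepsilon^{-d}e^{-|u-p|^2/(8\varepsilon^2)}$.

**Lemma A.1.** *Let $\varepsilon\le r$.*

*(a) $\mathbb M$ is covered by the open geodesic balls of radius $\varepsilon$ about a set $\mathcal C_\varepsilon$ of at most $C\varepsilon^{-d}$ points.*

*(b) $\mathbf T_\varepsilon[1]\ge\rho_{\min}/C$ on $\mathbb M$.*

*(c) $\int G_p\,d\mathrm{vol}_{\mathbb M}\le C$ for every $p\in\mathbb M$.*

*Proof.* Since $2^{-d}\le J\le2^d$, a geodesic ball of radius $t\le r$ has volume comparable to $t^d$. A maximal $\varepsilon$-separated set therefore satisfies (a). Restricting the integral $\mathbf T_\varepsilon[1](x)$ to the geodesic $\varepsilon$-ball about $x$ gives (b).

By (a) with radius $r$, a bounded number of charts cover $\mathbb M$. By (2), the set $\{u:|u-p|\le t\}$ has diameter at most $4t$ in each chart, so its volume is at most $Ct^d$. Summing over shells of width $\varepsilon$ bounds the integral in (c) by $C\sum_{l\ge0}(l+1)^de^{-l^2/8}$. ∎

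Fix $k$. For a smooth function $F$ on $\mathbb R^D$, write
$$
[F]_x=\max_{0\le j\le k}\varepsilon^j\|\partial^jF(x)\| .
$$
This measures the derivatives of $b\mapsto F(x+\varepsilon b)$ at $b=0$. The chain rule gives
$$
\|\nabla^k_{\mathbb M}F(x)\|\le C\varepsilon^{-k}[F]_x\qquad(x\in\mathbb M). \tag{3}
$$

Let $\gamma$ be the normal law on $\mathbb R^D$ with mean $0$ and covariance $I_D/2$. Given $p\in\mathbb M$, abbreviate $a=(u-p)/\varepsilon$. For a finite signed measure $\mu$ on $\mathbb M$, define
$$
W(\xi)=\varepsilon^{-d}\int e^{-|a|^2/4+i\xi\cdot a}\,d\mu(u),\qquad S_p(\mu)=\Big(\int|W|^2d\gamma\Big)^{1/2}.
$$

**Lemma A.2.** *Let $F(x)=\int K_\varepsilon(|u-x|)\,d\mu(u)$. Then $[F]_x\le C\,S_p(\mu)$ whenever $|x-p|\le\varepsilon$, where $C$ depends only on $k$.*

*Proof.* We have $e^{-|a-b|^2/2}=e^{-|a|^2/4}\,e^{|b|^2/2}\,e^{-|a-2b|^2/4}$, and the last factor equals $\int e^{i\xi\cdot(a-2b)}d\gamma(\xi)$. Hence
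$$
F(p+\varepsilon b)=(2\pi)^{-d/2}\int W(\xi)\,e^{|b|^2/2-2i\xi\cdot b}\,d\gamma(\xi).
$$
For $|b|\le1$, the $b$-derivative of the exponential along unit vectors $e_1,\dots,e_j$, with $j\le k$, has modulus at most $C\prod_l(1+|\xi\cdot e_l|)$. Each $\xi\cdot e_l$ is a scalar normal variable with variance $1/2$, so by Hölder's inequality this product has $L^2(\gamma)$-norm at most $C$. Differentiate under the integral and apply the Cauchy–Schwarz inequality. ∎

Let $\mathbb P_n$ be the empirical measure, and write $\mathbb P\psi=\int\psi\,d\mathbb P$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for real $\psi$ with $|\psi|\le U$ and $\mathbb P\psi^2\le\sigma^2$,
$$
\Pr\Big(|(\mathbb P_n-\mathbb P)\psi|>\sqrt{2\sigma^2t/n}+Ut/n\Big)\le2e^{-t}\qquad(t>0).
$$
If $|\psi|\le CG_p$, Lemma A.1(c) lets us take both $U$ and $\sigma^2$ equal to $C\varepsilon^{-d}$. Integrating the tail, we obtain for every real or complex $\psi$ with $|\psi|\le CG_p$ and every $t\ge1$,
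$$
\big(\mathbb E|(\mathbb P_n-\mathbb P)\psi|^t\big)^{1/t}\le C\theta(t),\qquad \theta(t)=\sqrt{\frac t{n\varepsilon^d}}+\frac t{n\varepsilon^d}. \tag{4}
$$

### A.2 Proof of Theorem 3.5

*Proof of part (a).* Fix $p\in\mathbb M$ and its chart $\phi$, and put $h=\rho f$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $B$ and with $\chi(y)=1$ for $|y|\le r/2$. Split $h$ into $(\chi\circ\phi^{-1})h$ and a remainder.

The remainder vanishes unless $|u-p|\ge\kappa$. By Lemma A.2, its contribution $R$ to $\mathbf T_\varepsilon[f]$ satisfies
$$
[R]_p\le C\|h\|_\infty\,\varepsilon^{-d}e^{-\kappa^2/(4\varepsilon^2)}, \tag{5}
$$
which is smaller than any power of $\varepsilon$.

For the main part, let $H=\chi J\cdot(h\circ\phi)$. Substituting $u=\phi(y+\varepsilon z)$ and using (2), we get
$$
(\mathbf T_\varepsilon[f]-R)(\phi(y))=I(y,\varepsilon):=\int_{\mathbb R^d}K\big(|A(y,\varepsilon z)z|\big)\,H(y+\varepsilon z)\,dz, \tag{6}
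$$
where the integrand is zero unless $y+\varepsilon z\in\operatorname{supp}\chi$. This integral is defined for all $(y,\varepsilon)\in B\times(-1,1)$, and it has three properties.

- *It is $C^{k+2}$ in $(y,\varepsilon)$, with derivatives bounded by $C$.* The function $v\mapsto K(|v|)$ is a Gaussian, and $A$ and $H$ have bounded derivatives up to order $k+2$. So by (2), every derivative of the integrand up to that order is at most
$$
C(1+|z|)^Ce^{-|z|^2/8}. \tag{7}
$$
- *It is even in $\varepsilon$.* Substitute $-z$ for $z$.
- *It equals $h(\phi(y))$ when $\varepsilon=0$ and $|y|\le r/2$.* Indeed, $\int K(|\partial\phi(y)z|)\,dz=1/J(y)$.

Thus, for every multi-index $\beta$ with $|\beta|\le k$, the function $\varepsilon\mapsto\partial_y^\beta I(0,\varepsilon)$ is even and has a bounded second derivative. By Taylor's formula,
$$
|\partial_y^\beta I(0,\varepsilon)-\partial^\beta(h\circ\phi)(0)|\le C\varepsilon^2 .
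$$
Together with (3) and (5), and since $p$ was arbitrary, this gives $\|\mathbf T_\varepsilon[f]-\rho f\|_{C^k}\le C\varepsilon^2$.

For the normalized smoother, write
$$
\overline{\mathbf T}_\varepsilon[f]-f=\frac{(\mathbf T_\varepsilon[f]-\rho f)-f\,(\mathbf T_\varepsilon[1]-\rho)}{\mathbf T_\varepsilon[1]}. \tag{8}
$$
By the bound just proved, the numerator is $O(\varepsilon^2)$ in $C^k$ and the denominator is bounded in $C^k$. The denominator is also bounded below, by Lemma A.1(b). So the quotient is $O(\varepsilon^2)$ in $C^k$. ∎

*Proof of part (b).* We identify the second Taylor coefficient of
$$
I(0,\varepsilon)=\int w(\varepsilon,z)\,\tilde h(\varepsilon z)\,dz,\qquad \tilde h=h\circ\phi,\qquad w(\varepsilon,z)=K\big(|A(0,\varepsilon z)z|\big)\,(\chi J)(\varepsilon z).
$$
Fix $z$. The geodesic $\zeta(\varepsilon)=\phi(\varepsilon z)$ has constant speed, so $\zeta'\cdot\zeta''=0$ and $\zeta'\cdot\zeta'''=-|\zeta''|^2$. Since $\zeta''(0)=\mathrm{II}_p(z,z)$,
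$$
|A(0,\varepsilon z)z|^2=\Big|\zeta'(0)+\tfrac\varepsilon2\zeta''(0)+\tfrac{\varepsilon^2}6\zeta'''(0)\Big|^2+O(\varepsilon^3)=|z|^2-\tfrac{\varepsilon^2}{12}|\mathrm{II}_p(z,z)|^2+O(\varepsilon^3).
$$
Also $J(\varepsilon z)=1-\frac{\varepsilon^2}6\mathrm{Ric}_p(z,z)+O(\varepsilon^3)$ (Gray, 1974). Therefore $w(0,z)=K(|z|)$, $\partial_\varepsilon w(0,z)=0$ and $\int\partial_\varepsilon^2w(0,z)\,dz=-c(p)$. It follows that
$$
\partial_\varepsilon^2I(0,0)=-c(p)h(p)+\operatorname{tr}\partial^2\tilde h(0)=-c(p)h(p)-\Delta_{\mathbb M}h(p).
$$

By the product rule, $\partial_\varepsilon^2I(0,\varepsilon)=\sum_{|\beta|\le2}\int w_\beta(\varepsilon,z)\,\partial^\beta\tilde h(\varepsilon z)\,dz$, with weights for which $w_\beta$ and $\partial_\varepsilon w_\beta$ are bounded by (7). Let $\omega$ be a bounded modulus of continuity for all these $\partial^\beta\tilde h$, uniform in $p$. Then
$$
|\partial_\varepsilon^2I(0,\varepsilon)-\partial_\varepsilon^2I(0,0)|\le C\int\big(\varepsilon+\omega(\varepsilon|z|)\big)(1+|z|)^Ce^{-|z|^2/8}dz .
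$$
This is $O(\varepsilon^\alpha)$ if $f\in C^{2,\alpha}$. If $f\in C^2$, it is $o(1)$ by dominated convergence. Taylor's formula, evenness and (5) now give the first expansion.

For the second, insert the first expansion, for $f$ and for $1$, into (8). The terms containing $c$ cancel. It remains to use $\mathbf T_\varepsilon[1]=\rho+O(\varepsilon^2)$ and
$$
\Delta_{\mathbb M}(\rho f)-f\Delta_{\mathbb M}\rho=\rho\Delta_{\mathbb M}f-2\langle\nabla_{\mathbb M}\rho,\nabla_{\mathbb M}f\rangle=\rho\,\Delta_{\mathbb M,2}f .\qquad∎
$$

### A.3 Proof of Theorem 3.6

Write $\theta=\theta(L)$. For each $p\in\mathcal C_\varepsilon$, let $g_p$ be a nonrandom measurable function with $|g_p(u)|\le C(1+|u-p|/\varepsilon)$, and let $\mu_p=g_p\cdot(\mathbb P_n-\mathbb P)$.

For each $\xi$, the transform $W(\xi)$ of $\mu_p$ has the form $(\mathbb P_n-\mathbb P)\psi$ with $|\psi|\le CG_p$, so (4) applies. Since $L\ge2$ and $\varepsilon^{-d}\le e^{dL}$, Jensen's inequality and Fubini's theorem give
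$$
\mathbb E\sum_{p\in\mathcal C_\varepsilon}S_p(\mu_p)^L\le\sum_{p\in\mathcal C_\varepsilon}\int\mathbb E|W(\xi)|^L\,d\gamma(\xi)\le C\varepsilon^{-d}(C\theta)^L\le(C'\theta)^L .
$$
By Markov's inequality, $\max_pS_p(\mu_p)\le2eC'\theta$ outside an event of probability at most $(2e)^{-L}\le\delta/2$. Moreover, $S_p(g_p\cdot\mathbb P)\le C$ by Lemma A.1(c). So Lemma A.2 shows that, with probability at least $1-\delta/2$,
$$
\big[\mathbf T_{n,\varepsilon}[g_p]-\mathbf T_\varepsilon[g_p]\big]_x\le C\theta,\qquad\big[\mathbf T_\varepsilon[g_p]\big]_x\le C\qquad\text{for all }p\in\mathcal C_\varepsilon,\ |x-p|\le\varepsilon. \tag{9}
$$
Every $x\in\mathbb M$ is within distance $\varepsilon$ of some $p\in\mathcal C_\varepsilon$.

*Proof of part (a).* Take $g_p=f$ in (9) and apply (3). ∎

*Proof of part (b).* We have $|f(u)-f(p)|\le C|u-p|$ for all $u,p\in\mathbb M$. Inside the chart at $p$ this follows from (2), and outside it from $|u-p|\ge\kappa$. Hence, with probability at least $1-\delta$, (9) holds both for $g_p=(f-f(p))/\varepsilon$ and for the constant function $1$.

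Work on this event. Fix $x\in\mathbb M$ and $p\in\mathcal C_\varepsilon$ with $|x-p|\le\varepsilon$. Put $N_n=\mathbf T_{n,\varepsilon}[g_p]$ and $Q_n=\mathbf T_{n,\varepsilon}[1]$, and let $N$ and $Q$ be their expectations. Both normalized smoothers reproduce constants, so
$$
\overline{\mathbf T}_{n,\varepsilon}[f]-\overline{\mathbf T}_\varepsilon[f]=\varepsilon\Big(\frac{N_n}{Q_n}-\frac NQ\Big)=\varepsilon\,\frac{(N_n-N)Q-N(Q_n-Q)}{QQ_n}. \tag{10}
$$
For $C_0^*\ge1$ we have $\theta\le2\sqrt{L/(n\varepsilon^d)}\le2/\sqrt{C_0^*}$. If $C_0^*$ is large, (9) and Lemma A.1(b) therefore give $Q_n(x)\ge Q(x)/2\ge1/C$ and $[Q]_x+[Q_n]_x\le C$. The product and chain rules then give $[1/(QQ_n)]_x\le C$.

By (9) and the product rule, the last numerator in (10) satisfies $[\,\cdot\,]_x\le C\theta$. So the whole of (10) satisfies $[\,\cdot\,]_x\le C\varepsilon\theta$, and (3) finishes the proof. ∎

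### A.4 Proof of Theorem 4.1

We use two published results.

- If $Y_1,\dots,Y_n\in\mathbb R^m$ are i.i.d. and centred with invertible covariance $\Gamma$, then $\mathsf d(n^{-1/2}\sum_iY_i,\mathcal N_\Gamma)\le C_m\,\mathbb E|\Gamma^{-1/2}Y_1|^3/\sqrt n$ (Bentkus, 2003).
- The points within distance $\eta$ of the boundary of a convex subset of $\mathbb R^m$ have standard normal measure at most $C_m\eta$ (Ball, 1993; Bentkus, 2003, Lemma 2.6).

The inner and outer parallel sets of a convex set are convex. So the second result gives, for any random vectors $Z$ and $V$,
$$
\mathsf d(Z,\mathcal N_\Sigma)\le\mathsf d(V,\mathcal N_\Sigma)+C\eta+\Pr(|Z-V|>\eta). \tag{11}
$$

*The linear term.* Put
$$
g_j=f\quad(s=0),\qquad g_j=\frac{f-\overline{\mathbf T}_\varepsilon[f](x_j)}{\varepsilon^s\,\mathbf T_\varepsilon[1](x_j)}\quad(s=1,2).
$$
Let $\psi_j(u)=K_\varepsilon(|u-x_j|)g_j(u)$ and $V_j=\sqrt{n\varepsilon^d}\,(\mathbb P_n-\mathbb P)\psi_j$. For $s=0$ we have $Z=V$. For $s=1,2$ we have $\mathbb P\psi_j=0$, and so
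$$
Z_j=V_j\,\mathbf T_\varepsilon[1](x_j)\big/\mathbf T_{n,\varepsilon}[1](x_j). \tag{12}
$$
For $s=1,2$, Taylor's formula, (2) and the definition of $\kappa$ give $|f(u)-f(x_j)|\le C|u-x_j|^s$. With Theorem 3.5(a), this shows that in all three cases $|g_j(u)|\le C(1+|u-x_j|/\varepsilon)^2$. Hence $|\psi_j|\le CG_{x_j}$.

It follows that $\mathbb P|\psi_j|\le C$ and $\mathbb P|\varepsilon^{d/2}\psi_j|^3\le C\varepsilon^{-d/2}$. For $i\ne j$, it also follows that $|\psi_i\psi_j|\le C\varepsilon^{-2d}e^{-|x_i-x_j|^2/(16\varepsilon^2)}\le C$.

*Its covariance.* Since $\varepsilon^dK_\varepsilon^2=(4\pi)^{-d/2}K_{\varepsilon/\sqrt2}$, these bounds show that $V$ has covariance
$$
\Gamma=(4\pi)^{-d/2}\operatorname{diag}\big(\mathbf T_{\varepsilon/\sqrt2}[g_j^2](x_j)\big)+O(\varepsilon^d).
$$
For $s=0$, Theorem 3.5(a) gives $\mathbf T_{\varepsilon/\sqrt2}[f^2](x_j)=v_j+O(\varepsilon^2)$.

For $s=1,2$, Taylor's formula and Theorem 3.5 give, in the chart at $x_j$,
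$$
\rho(x_j)\,g_j(\phi(\varepsilon z))=q_j(z)+O\big(\varepsilon(1+|z|)^3\big).
$$
Here $q_j(z)=\nabla_{\mathbb M}f(x_j)\cdot z$ for $s=1$. For $s=2$, $q_j(z)=\frac12(z^\top\Lambda z-\operatorname{tr}\Lambda)$ with $\Lambda=\nabla^2_{\mathbb M}f(x_j)$, because $\Delta_{\mathbb M,2}f(x_j)=-\operatorname{tr}\Lambda$ at a critical point. Apply (5) and (6) with $h=\rho g_j^2$ and bandwidth $\varepsilon/\sqrt2$. As $w(0,z)=K(|z|)$ and $\partial_\varepsilon w$ is bounded by (7),
$$
\mathbf T_{\varepsilon/\sqrt2}[g_j^2](x_j)=\frac1{\rho(x_j)}\int K(|z|)\,q_j(z/\sqrt2)^2\,dz+O(\varepsilon)=v_j+O(\varepsilon).
$$
For $s=2$, the last step uses that $q_j(z/\sqrt2)$ has mean $-\operatorname{tr}\Lambda/4$ and variance $\|\Lambda\|_{\mathrm F}^2/8$ when $z$ is standard normal.

Thus $\|\Gamma-\Sigma\|$ is $O(\varepsilon^{2\wedge d})$ for $s=0$ and $O(\varepsilon)$ for $s=1,2$. Near the invertible matrix $\Sigma$, the normal density is Lipschitz in $L^1$ as a function of the covariance, as one sees by differentiating it. For small $\varepsilon$, Bentkus's theorem therefore gives
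$$
\mathsf d(V,\mathcal N_\Sigma)\le C(n\varepsilon^d)^{-1/2}+C\|\Gamma-\Sigma\| .
$$
This settles the case $s=0$.

*The denominator.* Let $s=1,2$ and $t=\log(n\varepsilon^d)$, with $C_1\ge e$. By (4) and Markov's inequality, outside an event of probability at most $2me^{-t}$, all the quantities $|(\mathbb P_n-\mathbb P)\psi_j|$ and $|\mathbf T_{n,\varepsilon}[1](x_j)-\mathbf T_\varepsilon[1](x_j)|$ are at most $C\theta(t)$. If $C_1$ is large, (12) and Lemma A.1(b) then give
$$
|Z-V|\le C\sqrt{n\varepsilon^d}\,\theta(t)^2\le Ct/\sqrt{n\varepsilon^d}.
$$
The stated bound follows from (11).

*The centring.* By Theorem 3.5(a), changing the centring moves $Z$ by a nonrandom vector of length at most $C\sqrt{n\varepsilon^{d+4-2s}}$. One more application of (11) completes the proof. ∎
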